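# A Short Proof of the Accuracy Estimates for the Krylov Subspaces of Linear Discrete Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear discrete ill-posed problem $\min\|Ax-b\|$, the methods LSQR, CGLS, CGME and LSMR take their $k$-th iterates from one Krylov subspace. Jia established a $\sin\Theta$ theorem for its distance to the $k$ dimensional dominant right singular subspace of $A$, and estimated this distance for severely, moderately and mildly ill-posed problems. We give a short, self-contained proof under the same assumptions: the singular values are simple, and $b$ has nonzero components along the first $k$ left singular vectors. Polynomial filters bound the distance in terms of two sums of squared singular value ratios and certain Lagrange factors, and the same two sums control those factors. The estimates follow, with explicit constants, when $\sigma_i/\sigma_j\le c\rho^{j-i}$ for $i>j$ and when $\sigma_j=\zeta j^{-\alpha}$ with $\alpha>\frac12$. In the second case we also show that Jia's approximate formulas for the Lagrange factors are accurate when $k/\alpha$ is small, but do not hold uniformly in $k$.

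## 1. Introduction and Preliminaries

We study the problem

$$
\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}
$$

in which $\|\cdot\|$ is the 2-norm, $b$ contains noise, and the singular values of $A$ decay towards zero. Let $m\ge n$, and write the singular value decomposition as

$$
A=\sum_{i=1}^n\sigma_iu_iv_i^T,\qquad \sigma_1>\sigma_2>\cdots>\sigma_n>0 .
$$

For $m<n$, one restricts $A$ to the range of $A^T$, which contains all the subspaces considered below.

Such problems are classified by the decay of the $\sigma_j$ [1, 3]. We call (1.1) *severely* ill-posed if, for constants $c\ge1$ and $\rho>1$,

$$
\frac{\sigma_i}{\sigma_j}\le c\,\rho^{\,j-i}\qquad\text{for all } i>j. \tag{1.2}
$$

This is the form in which the hypothesis $\sigma_j=\mathcal O(\rho^{-j})$ enters the proofs of [3]. It holds with $c=c_2/c_1$ whenever $c_1\rho^{-j}\le\sigma_j\le c_2\rho^{-j}$. If instead

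$$
\sigma_j=\zeta j^{-\alpha},\qquad \zeta>0,\quad \alpha>\tfrac12, \tag{1.3}
$$

the problem is *moderately* ill-posed for $\alpha>1$ and *mildly* ill-posed for $\alpha\le1$.

The truncated singular value decomposition regularizes (1.1) by working in the span of $v_1,\dots,v_k$. LSQR [9] and its relatives work in a Krylov subspace, so it is natural to ask how close the two subspaces are. Huang and Jia [2] expressed their distance through a matrix $\Delta_k$ and bounded $\|\Delta_k\|$, losing a factor $\sqrt{k(n-k)}$. Jia [3, Lemma 4.1 and Theorems 4.2–4.5] removed this loss and treated all three kinds of problems. His proof inverts a Vandermonde matrix, orthonormalizes the resulting basis, and majorizes $\Delta_k$ entrywise by a rank one matrix. It then estimates four series, and expands products of Lagrange type in Taylor series for each decay model. The later papers [4, 5] reuse these results.

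The same angle has been studied for random starting vectors by Meyer, Musco and Musco [8, Theorem 3] and by Kressner and Shao [6, Lemma 3.3], who expand an arbitrary polynomial in the Lagrange basis. Kressner and Shao [7] treat block methods through Cramer's rule and the Frobenius norm. These bounds involve the dimension $n$ and powers of an inverse gap, and they do not give the estimates of [3].

We reduce Jia's five results to two short lemmas that assume nothing about the decay. The first writes down a basis of the Krylov subspace and adds up the squared norms of the unwanted components. The second bounds all the Lagrange factors by one scalar inequality. Both are expressed through the same two sums, so each decay model requires only a bound on these sums. We obtain all the distance bounds and inequalities in those results. Two further relations in [3, Theorem 4.5] are stated only with the sign $\approx$; Remark 3.4 gives a range in which they hold and shows that they fail for large $k$.

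The ingredients are classical. Polynomials that annihilate selected eigencomponents belong to the Kaniel–Paige–Saad theory of the Lanczos method [10]. Ours are multiples of the Lagrange polynomials used in [2, 3, 6, 8], and such a filtered vector also appears in [7, Example 2]. Bounding these polynomials by their values at zero comes from [2, 3], and the geometric series and integral comparisons come from [3]. Our contribution is the shorter route through these ingredients, together with rigorous two-sided bounds on the Lagrange factors.

Section 2 defines the quantities to be estimated, Section 3 contains the results and their proofs, and Section 4 concludes.

Throughout, $V=(v_1,\dots,v_n)=(V_k,V_k^\perp)$, where $V_k$ has $k$ columns, and $\|\cdot\|_F$ is the Frobenius norm. Empty sums are $0$ and empty products are $1$. For subspaces of equal dimension, the sine of the largest canonical angle is

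$$
\|\sin\Theta(\mathcal X,\mathcal Y)\|=\max_{0\ne x\in\mathcal Y}\frac{\operatorname{dist}(x,\mathcal X)}{\|x\|}.
$$

## 2. The Krylov subspace of LSQR

Fix $k$ with $1\le k\le n-1$. We assume that $u_j^Tb\neq0$ for $j\le k$, as is needed for $\Delta_k$ to be defined. Put $\lambda_i=\sigma_i^2$ and $w_i=\sigma_iu_i^Tb$. The two subspaces to be compared are

$$
\mathcal V_k=\operatorname{span}\{v_1,\dots,v_k\},\qquad
\mathcal V_k^R=\{p(A^TA)A^Tb:\ \deg p<k\}.
$$

For every polynomial $p$,

$$
p(A^TA)A^Tb=\sum_{i=1}^n w_i\,p(\lambda_i)\,v_i. \tag{2.1}
$$

In particular, the vectors $(A^TA)^lA^Tb$, $l=0,\dots,k-1$, are the columns of $VDT_k$, where $D=\operatorname{diag}(w_i)$ and $T_k=(\lambda_i^{\,l})$. Let $D_1T_{k1}$ consist of the first $k$ rows of $DT_k$, and $D_2T_{k2}$ of the others. The matrix $\Delta_k$ of [2, 3] is the unique solution of

$$
\Delta_kD_1T_{k1}=D_2T_{k2}. \tag{2.2}
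$$

We use this equation only to identify our matrix with theirs.

The estimates are stated in terms of

$$
\gamma_k=\frac{\max_{i>k}|u_i^Tb|}{\min_{j\le k}|u_j^Tb|},\qquad
\ell_j=\prod_{i\le k,\ i\ne j}\frac{\lambda_i}{|\lambda_i-\lambda_j|}\quad(j\le k),\qquad
\ell=\max_{j\le k}\ell_j .
$$

The *Lagrange factors* $\ell_j$ and $\ell$ are written $|L_j^{(k)}(0)|$ and $|L_{k_1}^{(k)}(0)|$ in [3]. For $k=1$ we have $\ell=1$. The two sums on which the proofs rest are

$$
s_j=\sum_{i=1}^{j-1}\frac{\lambda_j}{\lambda_i},\qquad
t_j=\sum_{i=j+1}^{n}\frac{\lambda_i}{\lambda_j},\qquad j=1,\dots,n.
$$

## 3. The $\sin\Theta$ theorem and the estimates for the distance between $\mathcal V_k^R$ and $\mathcal V_k$

We begin with the two lemmas, which hold under the assumptions of Section 2 for any distribution of the singular values.

**Lemma 3.1.** *The subspace $\mathcal V_k^R$ has dimension $k$, and*

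$$
\|\sin\Theta(\mathcal V_k,\mathcal V_k^R)\|=\frac{\|\Delta_k\|}{\sqrt{1+\|\Delta_k\|^2}}, \tag{3.1}
$$

$$
\|\Delta_k\|\le\gamma_k\,\ell\,\sqrt{t_k(1+s_k)}. \tag{3.2}
$$

*Proof.* For $j\le k$, the filter

$$
\varphi_j(\lambda)=\prod_{i\le k,\ i\ne j}\Bigl(1-\frac{\lambda}{\lambda_i}\Bigr)
$$

has degree $k-1$, vanishes at $\lambda_i$ for $i\le k$, $i\neq j$, and satisfies $|\varphi_j(\lambda_j)|=1/\ell_j$. By (2.1), $\mathcal V_k^R$ contains

$$
\frac{\varphi_j(A^TA)A^Tb}{w_j\varphi_j(\lambda_j)}=v_j+\sum_{i>k}\delta_{ij}v_i,\qquad
\delta_{ij}=\frac{w_i\varphi_j(\lambda_i)}{w_j\varphi_j(\lambda_j)}. \tag{3.3}
$$

These $k$ vectors are independent, and so form a basis. Hence $\mathcal V_k^R$ consists of the vectors $x=V_ky+V_k^\perp\Delta y$, $y\in\mathbb R^k$, where $\Delta=(\delta_{ij})$. Applied to the columns of $VDT_k$, this says that $\Delta$ solves (2.2), so $\Delta=\Delta_k$.

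For such an $x\neq0$ we have $\operatorname{dist}(x,\mathcal V_k)/\|x\|=\tau/\sqrt{1+\tau^2}$ with $\tau=\|\Delta_ky\|/\|y\|$. This increases with $\tau$, whose maximum is $\|\Delta_k\|$. Thus (3.1) holds.

For $i>k$, every factor of $\varphi_j(\lambda_i)$ lies in $(0,1)$, so $\delta_{ij}^2\le\gamma_k^2\ell^2\lambda_i/\lambda_j$. Therefore

$$
\|\Delta_k\|^2\le\|\Delta_k\|_F^2\le\gamma_k^2\ell^2\sum_{i>k}\frac{\lambda_i}{\lambda_k}\sum_{j\le k}\frac{\lambda_k}{\lambda_j}=\gamma_k^2\ell^2\,t_k(1+s_k).\qquad\square
$$

**Remark 3.1.** The loss of $\sqrt{k(n-k)}$ in [2] is therefore not caused by the Frobenius norm. It arises from separating the weights $D_2$ and $D_1^{-1}$ from the rest of $\Delta_k$ before taking norms. When the weights stay inside the entries, no rank one majorant is needed.

**Lemma 3.2.** *Let $P_j=\prod_{i=j+1}^k\lambda_i/\lambda_j$, and let $q=\max_{i<k}\lambda_{i+1}/\lambda_i$, with $q=0$ if $k=1$. Then*

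$$
e^{s_j}\le\frac{\ell_j}{P_j}\le\exp\Bigl(\frac{s_j+t_j}{1-q}\Bigr),\qquad j=1,\dots,k. \tag{3.4}
$$

*Proof.* For $i\le k$, $i\neq j$, let $r_i=\min\{\lambda_i/\lambda_j,\lambda_j/\lambda_i\}$. Then $r_i\le q<1$ and

$$
\frac{\ell_j}{P_j}=\prod_i\frac1{1-r_i},\qquad s_j\le\sum_i r_i\le s_j+t_j .
$$

Now sum the inequalities $r_i\le-\log(1-r_i)\le r_i/(1-r_i)\le r_i/(1-q)$. $\square$

It remains to bound $s_j$ and $t_j$. We first do this for severely ill-posed problems.

**Theorem 3.3.** *Assume (1.2), and put $\varepsilon=c^2/(\rho^2-1)$. Then*

$$
\|\Delta_k\|\le\frac{\sigma_{k+1}}{\sigma_k}\,\gamma_k\,(1+\varepsilon)\,\ell . \tag{3.5}
$$

*If moreover $\rho>c$, then with $\kappa=\exp\bigl(2\varepsilon/(1-c^2\rho^{-2})\bigr)$,*

$$
P_j\le\ell_j\le\kappa P_j\quad(j\le k),\qquad 1\le\ell_k\le\ell\le\kappa, \tag{3.6}
$$

*and consequently*

$$
\|\Delta_k\|\le\frac{\sigma_{k+1}}{\sigma_k}\,\gamma_k\,(1+\varepsilon)\,\kappa . \tag{3.7}
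$$

*Proof.* By (1.2), every $s_j$ and $t_j$ is at most $c^2(\rho^{-2}+\rho^{-4}+\cdots)=\varepsilon$. Since $t_k=(\lambda_{k+1}/\lambda_k)(1+t_{k+1})$, the bound (3.2) gives (3.5). Since $q\le c^2\rho^{-2}$ and $P_j\le P_k=1$, the bounds (3.4) give (3.6). $\square$

**Remark 3.2.** For fixed $c$, both $1+\varepsilon$ and $\kappa$ are $1+\mathcal O(\rho^{-2})$, and neither depends on $k$, $n$ or $b$. Thus (3.5) is [3, Theorem 4.2], including the case $k=1$, and (3.7) is [3, Remark 4.1]. The bounds (3.6) are [3, Theorem 4.3], where the size of $P_j$ is read off from (1.2):

$$
P_j\le c^{2(k-j)}\rho^{-(k-j)(k-j+1)},
$$

with equality for $\sigma_j=\zeta\rho^{-j}$ and $c=1$. The condition $\rho>c$ makes precise the "suitable $\rho$" of that theorem. It cannot be dropped: for $\rho\le c$, (1.2) allows $\sigma_2$ to be arbitrarily close to $\sigma_1$, and then $\ell$ is unbounded for $k=2$.

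**Remark 3.3.** The filters also show that (3.7) is sharp. As $\varphi_k$ is positive and nonincreasing on $[0,\lambda_k]$, formula (3.3) gives

$$
\|\Delta_k\|\ge|\delta_{k+1,k}|\ge\frac{\sigma_{k+1}}{\sigma_k}\,\frac{|u_{k+1}^Tb|}{|u_k^Tb|}.
$$

If the $|u_i^Tb|$ are nonincreasing, the last quotient equals $\gamma_k$. In that case (3.7) exceeds $\|\Delta_k\|$ by at most the factor $(1+\varepsilon)\kappa$.

We turn to moderately and mildly ill-posed problems.

**Theorem 3.4.** *Assume (1.3). Then*

$$
\|\Delta_1\|\le\frac{\gamma_1}{\sqrt{2\alpha-1}},\qquad
\|\Delta_k\|\le\gamma_k\,\ell\,\sqrt{\frac{k^2}{4\alpha^2-1}+\frac{k}{2\alpha-1}}. \tag{3.8}
$$

*Furthermore, $P_j=\prod_{i=j+1}^k(j/i)^{2\alpha}$ and*

$$
\exp\Bigl(\frac{j}{2\alpha+1}-1\Bigr)<\frac{\ell_j}{P_j}\le\exp\Bigl(\frac{2j(k+2\alpha)}{4\alpha^2-1}\Bigr),\qquad j\le k. \tag{3.9}
$$

*In particular, $\ell>k/(2\alpha+1)$.*

*Proof.* Comparing the sums with integrals of monotone functions, we get

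$$
s_j\le\int_0^j\Bigl(\frac xj\Bigr)^{2\alpha}dx=\frac{j}{2\alpha+1}<1+s_j,\qquad
t_j\le\int_j^\infty\Bigl(\frac jx\Bigr)^{2\alpha}dx=\frac{j}{2\alpha-1}.
$$

Inserting these in (3.2) gives (3.8); for $k=1$ we use $s_1=0$ and $\ell=1$. Inserting them in (3.4) gives (3.9), because

$$
q=(1-1/k)^{2\alpha}\le e^{-2\alpha/k}\le \frac{k}{k+2\alpha}.
$$

The last claim follows from (3.9) with $j=k$, since $P_k=1$ and $e^{x-1}\ge x$. $\square$

**Remark 3.4.** The bounds (3.8) are [3, Theorem 4.4]. The inequality $\ell>k/(2\alpha+1)$ is the lower bound of [3, Theorem 4.5], now without the restriction $k\ge2\alpha+1$. That theorem also asserts, for suitable $\alpha>1$ and with no error term, that

$$
\ell_j\approx\Bigl(1+\frac{j}{2\alpha+1}\Bigr)P_j,\qquad \ell\approx1+\frac{k}{2\alpha+1}. \tag{3.10}
$$

If $k\le\alpha$, the exponent on the right of (3.9) is at most $2k/\alpha$. Together with $\ell_j\ge P_j$ from (3.4), this places $\ell_j/P_j$ and $\ell$ in $[1,e^{2k/\alpha}]$, an interval that also contains $1+j/(2\alpha+1)$ for $j\le k$. So both relations in (3.10) hold with relative error $\mathcal O(k/\alpha)$ in this range.

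For fixed $\alpha$, however, (3.9) shows that $\ell_j/P_j$ grows at least exponentially in $j$, and $\ell$ at least exponentially in $k$. Hence (3.10) cannot hold uniformly in $k$ and $n$. The distance bounds (3.8) do not depend on (3.10).

## 4. Conclusions

For simple singular values and $u_j^Tb\ne0$, $j\le k$, we have derived the $\sin\Theta$ theorem and the distance estimates of [3] from the explicit basis (3.3) and one inequality for the logarithm. The decay of the singular values enters only through the sums $s_j$, $t_j$ and the ratio $q$. The argument inverts no Vandermonde matrix and uses no orthonormalization, rank one majorant or Taylor expansion. Its constants are explicit, and it shows that the Lagrange factor $\ell$ grows at least exponentially with $k$ under every power law (1.3). The separate results of [3] on semi-convergence and Ritz values have not been considered here.
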